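# The Price of Simultaneous Learning in Time-Varying Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mirror descent against a best-responding opponent tolerates payoffs that change in every round, whereas the available guarantees for simultaneous play deteriorate with the variation of the payoffs. We determine how much the best responder is worth. The sequence of bounded zero-sum matrix games is arbitrary but fixed in advance, and each player sees only its own payoff vector against the opponent's mixed strategy. We measure exploitability over $T$ rounds in excess of that of any strategy sequence of path length $P\le T$. Against a best responder, this regret is known to be $O(\sqrt{T(1+P)})$. We prove that with simultaneous moves, and with $T$ and $P$ known, its optimal order is $T^{3/4}(1+P)^{1/4}$, up to a logarithm and a polynomial in the number of actions. Two copies of one randomized rule attain this order, and no pair of rules improves on it. Deterministic rules suffer linear regret even when all the games share an equilibrium. As a consequence, we bound the cumulative duality gap by the movement of the equilibrium alone. With a common random seed, a second tuning of the rule converges almost surely in the last iterate under a growth condition. This condition covers periodic games with distinct equilibria whenever exploitability summed over a period has a unique minimizer.

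## KEYWORDS

Time-varying games, Uncoupled learning, Minimax regret, Last-iterate convergence, Zero-sum games

## 1 INTRODUCTION

In a fixed zero-sum game, optimistic gradient methods lead two simultaneous learners to equilibrium. They work because the last payoff vector predicts the next one. When the game changes from round to round, that prediction is lost. Optimism can then fail even in periodic games with a common equilibrium [7, 8].

A recent paper [1] avoids the difficulty through heterogeneous learning. One player runs mirror descent, and the other best responds after seeing both the current game and the learner's current strategy. The learner thereby receives a subgradient of its own exploitability, so the speed at which payoffs change no longer matters. The authors of [1] suggest that homogeneous, simultaneous learning may be inherently limited.

The evidence for this suggestion concerns particular algorithms. It leaves open whether a better simultaneous rule could match the best responder. We therefore ask:

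> **What can simultaneous learners achieve in an arbitrary time-varying zero-sum game, and what do they lose by having no best responder?**

**Our Contributions.** We consider game sequences fixed in advance, with exact payoff vectors as feedback. Regret is cumulative exploitability in excess of that of a comparator sequence of path length $P\le T$. For games of any fixed size at least $2\times3$, with $T$ and $P$ known, the answer is as follows.

| Protocol | Worst-case regret of the best rules |
|---|---|
| The opponent best responds | $O(\sqrt{T(1+P)})$, by [19] |
| Simultaneous, randomized | $\tilde\Theta(T^{3/4}(1+P)^{1/4})$, Theorems 2 and 9 |
| Simultaneous, deterministic | $\Theta(T)$, Theorem 10 |

- We give a homogeneous rule, Shadow Descent, that attains the randomized rate for both players when both follow it. If the equilibria have path length at most $P$, the expected cumulative duality gap is $\tilde O(T^{3/4}(1+P)^{1/4})$, however fast the payoffs change. The rule uses a common random seed. In exact arithmetic, private coins suffice for this bound.
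- We prove lower bounds against all simultaneous rules, whatever their memory or computing power. The limitation suspected in [1] is therefore real, but randomization reduces it to a polynomial slowdown.
- Under a second tuning, with a common seed, the submitted strategies converge almost surely whenever exploitability, summed over a fixed window, grows linearly away from one strategy. The games need not be periodic or convergent.

### 1.1 Comparison with Related Work

**Heterogeneous Learning.** Gradient descent against a best responder is online subgradient descent on the value functions. The first row of the table is thus Zinkevich's dynamic regret bound [19]. Goktas et al. [12] study regret of this kind for a leader facing a best-responding follower. The paper [1] introduces decomposable games and proves that the learner's exploitability is summable against the step sizes. Theorem 7(i) obtains this conclusion, for step sizes $1/t$, without a best responder.

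**Time-Varying Games.** The closest bounds are those of Zhang et al. [18] and Anagnostides et al. [2]. Both involve the payoff variation $\mathcal V_T=\sum_t\|C_{t+1}-C_t\|^2$. For example, [18] gives a cumulative duality gap of $\tilde O(T^{3/4}(1+P+\mathcal V_T)^{1/4})$, which is vacuous for nonconstant periodic games. Corollary 5 removes $\mathcal V_T$, and Theorem 10 shows that no deterministic rule can do so. Unlike ours, the algorithm of [18] needs no knowledge of $P$ and has individual regret guarantees against any opponent. Extragradient converges in the periodic games of [7, 8], but it queries each stage game twice. Other work treats continuous-time periodic dynamics [10] and strongly monotone games [6].

**Signaling Through Play.** Our rules are uncoupled in the informational sense of [13], and they may convey information through their strategies, as in [14]. In a fixed game such signaling trivializes the learning problem [5]. Here the signal must cross a game that changes adversarially, which is why a nontrivial minimax rate exists.

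We borrow several tools. Common randomness is the classical remedy for arbitrarily varying channels [3], and it also appears in uncoupled learning [9]. The one-point gradient estimate is from [11]. Lemma 1 combines the standard first-difference and random-parity devices of communication complexity [15].

## 2 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\Delta_n$ for the simplex, $e_i$ for its vertices and $\mathbf u_n$ for its center. $\mathrm{Proj}$ is Euclidean projection onto the simplex, and $\mathrm{osc}(h)=\max_jh_j-\min_jh_j$. Constants in $O(\cdot)$ are absolute in Sections 4.1 and 4.3. The notation $\tilde O$ hides logarithms and powers of the number of actions.

### 2.1 Time-Varying Zero-Sum Games

Fix matrices $C_1,C_2,\ldots\in[-1,1]^{n\times m}$, where $n,m\ge2$, and put $d=\max\{n,m\}$. In round $t$, Player X pays $x_t^\top C_ty_t$ to Player Y. Define

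$$V_t(x)=\max_j(C_t^\top x)_j,\qquad W_t(y)=\max_i(-C_ty)_i.$$

Both functions are convex and 1-Lipschitz for $\|\cdot\|_1$. The value of the game is $v_t=\min V_t=-\min W_t$. The *exploitability* of $x$ is $V_t(x)-v_t$, called the semi-duality gap in [1]. The duality gap is $\mathrm{Gap}_t(x,y)=V_t(x)+W_t(y)$.

A comparator $p=(p_1,\dots,p_T)$ in $\Delta_n$ has *path length* $\sum_{t<T}\|p_{t+1}-p_t\|_1$. The *regret* of X is

$$R_T^X(p)=\sum_{t=1}^T\big(V_t(x_t)-V_t(p_t)\big).$$

The regret $R^Y_T$ is defined in the same way from $W_t$.

Two quantities measure how strongly Y can influence X:

$$\gamma_t=\max_i\mathrm{osc}(C_t^\top e_i),\qquad \sigma_t^2=\frac1m\sum_j\|C_te_j-C_t\mathbf u_m\|^2.$$

We have $\gamma_t\le2$, and $\sigma_t^2$ is the sum of the variances of the rows. Hence, for all $y,y'\in\Delta_m$,

$$\|C_t(y-y')\|_\infty\le\gamma_t,\qquad \frac{\gamma_t^2}{2m}\le\sigma_t^2\le\frac{n\gamma_t}{2}.\tag{1}$$

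### 2.2 Simultaneous Learning Rules

In each round the players submit $x_t$ and $y_t$ simultaneously. Then X observes $g_t=C_ty_t$ and Y observes $h_t=C_t^\top x_t$. Neither observes the matrix or the other's strategy.

A *rule* is a measurable map from a player's past observations and a random seed to its next submission. Rules may depend on $n$ and $m$. The seed is common to both players and independent of the games. A rule is *deterministic* if it ignores the seed.

We use a random code that lets one player compare its own number with a number held by the other. Fix an integer $\Lambda\ge1$. For $\alpha\in[0,1]$, let $Q(\alpha)=\min\{\lfloor2^\Lambda\alpha\rfloor,2^\Lambda-1\}$. Let $b_1(\alpha),\dots,b_\Lambda(\alpha)$ be its binary digits, most significant first. Independently, draw $r$ uniformly from $\{1,\dots,\Lambda\}$ and fair signs $\zeta_0,\dots,\zeta_\Lambda$. Set

$$\mathrm{enc}(\alpha)=\zeta_0\prod_{\nu=1}^r\zeta_\nu^{b_\nu(\alpha)},\qquad \mathrm{dec}(\beta)=(2b_r(\beta)-1)\,\zeta_r\,\mathrm{enc}(\beta).$$

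**LEMMA 1.** *For all $\alpha,\beta\in[0,1]$,*

$$\mathbb E\,\mathrm{dec}(\beta)=0,\qquad\mathbb E[\mathrm{dec}(\beta)\,\mathrm{enc}(\alpha)]=\frac{\mathrm{sign}(Q(\beta)-Q(\alpha))}{\Lambda}.$$

## 3 SETUP AND ALGORITHM

In simultaneous play, the number $V_t(x_t)=\max_jh_{t,j}$ that X wants to minimize is observed only by Y. We therefore let Y run gradient descent on X's behalf, using a *shadow* strategy $w\in\Delta_n$ that is never played. Player X holds a *base* strategy $\bar x$, which Y pulls toward $w$ by varying how erratically it plays.

The pull is weak when $\gamma_t$ is small. In that case, however, all columns of $C_t$ are close, so X's own feedback is nearly a subgradient of $V_t$. The algorithm combines these two sources of information without X having to know which one is reliable.

Time is divided into blocks, and base and shadow strategies change only between blocks. They all start uniform. Algorithm 1 describes the half of the rule that serves X. The mirror half, for the game $-C_t^\top$, runs in the same rounds with the same labels. A player whose submission is prescribed by neither half submits its base strategy.

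---

**Algorithm 1** Shadow Descent (one block, the half serving X)

---

**Require:** Block length $L$, accuracy $\epsilon\in(0,\frac12]$, amplitude $a\in(0,1]$, step size $\eta$. Player X holds $\bar x$. Player Y holds $\bar y$ and $w$. Put $\Lambda=\lceil\log_2(d/\epsilon)\rceil$ and $G=16nm\Lambda/(a^2\epsilon)$.

1. X sets $\hat g=\hat f=0$. Y sets $\hat\ell=0$ and $N=0$.
2. In each of the $L$ rounds, the seed independently draws a label, a uniform row $i$, a uniform column $j$, a code, and a uniform unit vector $\xi$ in $\mathbf 1^\perp\subset\mathbb R^n$.
   - **Probe** (probability $\frac14$). X submits $(1-\epsilon)\bar x+\epsilon(\mathbf u_n+\xi/n)$. Y adds $\frac{4n(n-1)}{\epsilon L}V_t(x_t)\,\xi$ to $\hat\ell$.
   - **Pilot** (probability $\epsilon$). X submits $(1-a)\bar x+ae_i$. Y adds $\mathrm{osc}(h_t)$ to $N$.
   - **Signal** (probability $\frac14$). Y independently becomes active with probability $1/(1+N)$. If active, it submits $(1-a)\bar y+ae_j$ when $\mathrm{enc}(w_i)=1$, and $(1-a)\bar y+a\mathbf u_m$ otherwise. Whether or not Y is active, X adds $\frac GL\,\mathrm{dec}(\bar x_i)\|g_t\|^2e_i$ to $\hat f$.
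   - **Idle** (remaining probability).

   Under every label, X adds $g_t/L$ to $\hat g$.
3. Update $w^+=\mathrm{Proj}(w-\eta\hat\ell)$ and $\bar x^+=\mathrm{Proj}\big(\bar x-\eta(2\hat g+3\hat f)\big)$.

---

The pilot rounds tell Y how expensive its signals are, so that it signals less often when they cost more. We analyze two tunings.

- **Tuning A (regret).** Fix an integer $L\ge4$. Take $\epsilon=L^{-1/2}$, $a=1$ and $\eta=\epsilon/(d^6\Lambda)$.
- **Tuning B (last iterate).** Take $L=1$. In round $t$, take $a=\epsilon=\epsilon_t:=t^{-1/8}/2$ and $\eta=1/t$.

The regret bound needs no further assumption on the games. Convergence of the iterates needs the games to keep identifying their target.

**ASSUMPTION 1.** *There are $x^*\in\Delta_n$, an integer $H\geq1$ and constants $\mu,c,q>0$ such that, for all $t$ and all $x\in\Delta_n$,*

$$\sum_{\tau=t}^{t+H-1}\big(V_\tau(x)-V_\tau(x^*)\big)\ge\mu\|x-x^*\|-ct^{-q}.$$

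The players need not know any of these constants.

## 4 CONVERGENCE ANALYSIS

### 4.1 Regret in Arbitrary Time-Varying Games

**THEOREM 2.** *Suppose both players run Shadow Descent under Tuning A. For every game sequence, every $T$ and every comparator $p$ of path length at most $P$,*

$$\mathbb E\,R^X_T(p)=O\Big(\Lambda\big(d\epsilon T+d^6(1+P)\epsilon^{-3}\big)\Big).$$

*In particular, $L=\max\{4,\lceil\sqrt{T/(d^5(1+P))}\,\rceil\}$ gives*

$$\mathbb E\,R^X_T(p)=O\big(d^{9/4}\,T^{3/4}(1+P)^{1/4}\log(dT)\big).\tag{2}$$

*The same bounds hold for Y.*

**PROOF OF THEOREM 2.** We use two lemmas about a single block. In both, sums run over the block, and expectations are conditional on the history before it. Write $\bar V=\frac1L\sum_tV_t$ and $\bar\gamma=\frac1L\sum_t\gamma_t$. Let $\pi_t$ be the value of $1/(1+N)$ at the start of round $t$.

**LEMMA 3.** *For $p\in\Delta_n$ and $\lambda\in\{0,1\}$, let $\Phi_\lambda=(1+\lambda)\|w-p\|^2+\|\bar x-w\|^2$. Its value after the block satisfies*

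$$\mathbb E\,\Phi_\lambda^+\le\Phi_\lambda-2\eta\Big[\bar V(\bar x)-\bar V(p)+\lambda\big(\bar V(w)-\bar V(p)\big)\Big]+40\eta\epsilon+\eta^2M.$$

*Here $M=O(d^7\Lambda^2)$ under Tuning A, and $M=O(d^6\Lambda^2\epsilon^{-6})$ under Tuning B.*

**LEMMA 4.** *Under either tuning, $\mathbb E\pi_t\ge\epsilon/(\epsilon+\bar\gamma)$. Under Tuning A, the sum $S=\sum_t\pi_t\gamma_t$ satisfies $\mathbb ES\le B$ and $\mathbb ES^2\le2B^2$, where $B=3n\epsilon^{-1}\ln(1+2L)$.*

There are $K=\lfloor T/L\rfloor$ complete blocks, and the remaining rounds contribute at most $2L$. In block $k$, replace the comparator by its first value $p^{(k)}$. This changes the regret by at most $LP$ in total.

Apply Lemma 3 with $\lambda=0$. We always have $\Phi_0\le4$. Changing the comparator from $p$ to $p'$ changes $\Phi_0$ by at most $3\|p-p'\|_1$. Telescoping gives

$$L\sum_{k=1}^K\mathbb E\big[\bar V_k(\bar x_k)-\bar V_k(p^{(k)})\big]\le\frac{L(4+3P)}{2\eta}+T\Big(20\epsilon+\frac{\eta M}2\Big).$$

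Since $L/\eta=d^6\Lambda\epsilon^{-3}$ and $\eta M=O(d\Lambda\epsilon)$, this has the claimed order.

It remains to compare X's submissions with its base strategies. A probe costs at most $2\epsilon$. A pilot costs at most 2 and has probability $\epsilon$. An active signal by X costs at most the mirror quantity of $\gamma_t$, by the mirror form of (1). By Lemma 4 for the mirror half, signals cost $O(d\Lambda/\epsilon)=O(d\Lambda\epsilon L)$ per block in expectation. These costs total $O(d\Lambda\epsilon T)$, which proves the first bound.

If $T\le16d^5(1+P)$, then (2) follows from $R^X_T\le2T$. Otherwise $\epsilon^4$ is within a constant factor of $d^5(1+P)/T$, and substitution gives (2). The bounds for Y follow by symmetry. $\square$

**PROOF OF LEMMA 3.** Put $\delta=\bar x-w$.

*Step 1: the probes simulate a best responder.* Probe submissions are uniform on the sphere of radius $\epsilon/n$ around $(1-\epsilon)\bar x+\epsilon\mathbf u_n$, within the affine hull of $\Delta_n$. Let $z$ be uniform in the corresponding ball. Let $j(z)$ be the first column that is a best response to $z$ in $C_t$, and put $\tilde y_t=\mathbb E\,e_{j(z)}$.

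The divergence theorem, as in [11], shows that

$$\frac{n(n-1)}\epsilon\,\mathbb E[V_t(x_t)\xi\mid\text{probe}]=\mathbb E\,\nabla V_t(z).$$

The right side is the projection of $C_t\tilde y_t$ onto $\mathbf 1^\perp$. So $\mathbb E\hat\ell$ equals $\ell:=\frac1L\sum_tC_t\tilde y_t$ up to a multiple of $\mathbf 1$. That multiple vanishes against differences of strategies.

Since $\|z-\bar x\|_1\le2\epsilon$, we have $\bar x^\top C_t\tilde y_t\ge V_t(\bar x)-4\epsilon$. Also $p^\top C_t\tilde y_t\le V_t(p)$. Therefore

$$\bar V(\bar x)-\bar V(p)\le\langle\ell,\bar x-p\rangle+4\epsilon.$$

A best-response column at $w$ is a subgradient of $V_t$ there. By (1), it differs from $C_t\tilde y_t$ by at most $\gamma_t$ in each entry. Thus

$$\bar V(w)-\bar V(\bar x)\le\langle\ell,w-\bar x\rangle+\bar\gamma\|\delta\|_1.$$

Writing $D$ for the square bracket in the lemma, these two inequalities give

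$$D\le(1+\lambda)\langle\ell,w-p\rangle+\langle\ell,\delta\rangle+\bar\gamma\|\delta\|_1+8\epsilon.\tag{3}$$

*Step 2: the error in X's own feedback.* Whatever Y submits, (1) gives $\|\hat g-\ell\|_\infty\le\bar\gamma$. Hence

$$\langle\hat g,\delta\rangle\ge\langle\ell,\delta\rangle-\bar\gamma\|\delta\|_1.\tag{4}$$

*Step 3: the signals compensate for this error.* Condition on the history before a signal round, on $i$ and on the code. Averaging over $j$ and over activation gives

$$\mathbb E\|g_t\|^2=c_t+\pi_ta^2\sigma_t^2\,\frac{1+\mathrm{enc}(w_i)}2,$$

where $c_t$ depends on neither $i$ nor the code. Let $s_i=\mathrm{sign}(Q(\bar x_i)-Q(w_i))$. By Lemma 1 and the choice of $G$, the increment of $\hat f$ in round $t$ has mean, given the past,

$$\frac{2m\,\pi_t\sigma_t^2}{\epsilon L}\,s.\tag{5}$$

So $\mathbb E\hat f=\kappa s$ for a scalar $\kappa$. By (1), Lemma 4 and Cauchy–Schwarz,

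$$\kappa\ge\frac1{\epsilon L}\sum_t\gamma_t^2\,\mathbb E\pi_t\ge\frac{\bar\gamma^2}{\epsilon+\bar\gamma}\ge\bar\gamma-\epsilon.$$

For each $i$, either $s_i\delta_i=|\delta_i|$, or $s_i=0$ and $|\delta_i|\le2^{-\Lambda}\le\epsilon/n$. Hence $\langle s,\delta\rangle$ lies in $[0,2]$ and is at least $\|\delta\|_1-\epsilon$. As $\bar\gamma\le2$,

$$\mathbb E\langle\hat f,\delta\rangle\ge\bar\gamma\|\delta\|_1-4\epsilon.\tag{6}$$

*Step 4: the potential.* Both updates project onto the same simplex, and projection is nonexpansive. Therefore

$$\|w^+-p\|\le\|w-p-\eta\hat\ell\|,\qquad\|\bar x^+-w^+\|\le\|\delta-\eta(2\hat g+3\hat f-\hat\ell)\|.$$

By (4) and (6),

$$\mathbb E\langle2\hat g+3\hat f-\hat\ell,\delta\rangle\ge\langle\ell,\delta\rangle+\bar\gamma\|\delta\|_1-12\epsilon.$$

Expanding the squares and using (3) proves the lemma for any $M\ge\mathbb E\big[2\|\hat\ell\|^2+\|2\hat g+3\hat f-\hat\ell\|^2\big]$.

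*Step 5: second moments.* We have $\|\hat g\|^2\le d$. Increments of $\hat\ell$ have norm at most $4d^2/(\epsilon L)$. Increments of $\hat f$ have norm at most $16d^3\Lambda/(a^2\epsilon L)$. This settles Tuning B.

Under Tuning A, $a=1$ and $\epsilon^2L=1$. Split each of $\hat\ell$ and $\hat f$ into a martingale and a sum of conditional means. Both martingales have second moment $O(d^6\Lambda^2)$. For $\hat\ell$, the sum of conditional means has norm at most $\sqrt d$. For $\hat f$, it has norm at most $d^{5/2}\epsilon S$, by (1) and (5). Lemma 4 bounds the second moment of this last quantity by $O(d^7\Lambda^2)$. $\square$

Taking equilibria as comparators and adding the two regrets gives a bound with no payoff variation in it.

**COROLLARY 5.** *Suppose the games $C_1,\dots,C_T$ have equilibria $(x_t^*,y_t^*)$ whose two path lengths are at most $P$. With the tuning used for (2),*

$$\mathbb E\sum_{t=1}^T\mathrm{Gap}_t(x_t,y_t)=O\big(d^{9/4}\,T^{3/4}(1+P)^{1/4}\log(dT)\big).$$

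Both players can compute the realized payoff $x_t^\top C_ty_t$, and they can extract a seed from its digits. The appendix uses this to prove the following.

**PROPOSITION 6.** *For every given $T$ and $L$, the bounds of Theorem 2 are attained by rules that use exact real arithmetic and only independent private coins.*

### 4.2 Last-Iterate Convergence

The decomposable games of [1] have the form $C_t=A_t+\mathcal E_t$, with $A_t$ bounded and $\mathcal E_t$ polynomially small. Moreover, some $x^*$ is polynomially close to the optimal strategies of $A_t$. Thus $V_t(x^*)-v_t=O(t^{-q})$ for some $q>0$. After rescaling the payoffs, part (i) below applies to all such games.

**THEOREM 7.** *Suppose both players run Shadow Descent under Tuning B, with a common seed.*

1. *(i) If $\sum_t(V_t(x^*)-v_t)/t<\infty$ for some $x^*$, then $\sum_t(V_t(x_t)-v_t)/t<\infty$ almost surely.*
2. *(ii) Under Assumption 1, $x_t\to x^*$ almost surely.*

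*The mirror statements hold for Y.*

**PROOF OF THEOREM 7.** Under Tuning B, every submission satisfies $\|x_t-\bar x_t\|_1\le2\epsilon_t$. The two error terms in Lemma 3 add up to $O(t^{-9/8})$.

For (i), sum Lemma 3 with $\lambda=0$ and $p=x^*$. This bounds $\mathbb E\sum_{t\le T}(V_t(\bar x_t)-V_t(x^*))/t$ from above, uniformly in $T$. By the hypothesis and $\sum_t\epsilon_t/t<\infty$, the nonnegative series in (i) has finite expectation.

For (ii), take $\lambda=1$ and $p=x^*$, and write $\Phi(t)$ for the potential before round $t$. By Step 5 above, $\bar x_t$ and $w_t$ move by $O(t^{-1/2})$ per round. Apply Lemma 3 to $H$ consecutive rounds. Replacing the step sizes and strategies by their values in the first of these rounds costs $O(t^{-3/2})$. Assumption 1 then gives

$$\mathbb E[\Phi(t+H)\mid\mathcal F_t]\le\Phi(t)-\frac{2\mu}t\big(\|\bar x_t-x^*\|+\|w_t-x^*\|\big)+O(t^{-1-q}+t^{-9/8}),$$

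where $\mathcal F_t$ is the history before round $t$.

We use the following form of the Robbins–Siegmund theorem [17]. Let $X_k,Z_k\ge0$ be adapted, with $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k-Z_k+b_k$ for summable constants $b_k\ge0$. Then almost surely $X_k$ converges and $\sum_kZ_k<\infty$.

Apply it along $t=1+kH$. Since $\sum_k1/(1+kH)=\infty$, the strategies $\bar x_t$ and $w_t$ tend to $x^*$ along a common subsequence. The limit of $\Phi$ is therefore zero. Movements within a window vanish, so $\bar x_t\to x^*$ and $x_t\to x^*$. $\square$

**COROLLARY 8.** *Let $C_t=A_t+O(t^{-q})$, where $q>0$ and $A_t$ has period $H$. Suppose $F(x)=\sum_{\tau=1}^H\max_j(A_\tau^\top x)_j$ has a unique minimizer $x^*$ on $\Delta_n$. Then $x_t\to x^*$ almost surely under Tuning B.*

Indeed, a convex piecewise linear function on a polytope grows linearly away from a unique minimizer, so Assumption 1 holds. The stage games need not share an equilibrium.

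### 4.3 Lower Bounds for All Simultaneous Rules

We state the lower bounds for small games. Duplicating actions extends the regret bounds to larger ones.

**THEOREM 9.** *There is an absolute constant $c>0$ with the following property. For every pair of rules for $2\times2$ games, every $T$ and every $0\le P\le T$, there are a game sequence and a comparator $p$ of path length at most $P$ with*

$$\mathbb E\,R_T^X(p)\ge c\,T^{3/4}(1+P)^{1/4}.$$

*The same holds for the sum of the two regrets, with $\mathbf u_2$ as Y's comparator.*

**PROOF OF THEOREM 9.** The construction hides a small risky row under noise. Y may discover which row it is, but can affect X's observations only to second order.

*The noise.* Let $\psi(z)=\max\{1-4z^2,0\}$, and let $f$ be the probability density proportional to $\psi^4$. For $0\le b\le\frac12$, put $f_b(z)=\frac12(f(z-b)+f(z+b))$. We claim that

$$\int\sqrt{f_bf}\ge1-c_1b^4\tag{7}$$

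for an absolute constant $c_1$.

The function $\psi$ is 4-Lipschitz, and $f$ is $C^2$ with $|f''|=O(\psi^2)$. Taylor's theorem gives $|f_b-f|=O(b^2(\psi+4b)^2)$. Where $\psi>b$,

$$(\sqrt{f_b}-\sqrt f)^2\le(f_b-f)^2/f=O(b^4).$$

Where $\psi\le b$, both densities are $O(b^4)$. Both vanish outside $[-1,1]$, so integration proves (7).

*The games.* Put $K=1+\lfloor P/2\rfloor$ and $L=\lfloor T/K\rfloor\ge T/(2K)$. Let $\beta=c_0L^{-1/4}$, where $c_0\le\frac12$ is a positive constant with $2c_1c_0^4\le\frac1{16}$. Use $K$ segments of length $L$, followed by zero matrices.

In each segment, independently draw a uniform row $\theta\in\{1,2\}$ and set

$$C_t=Z_t\mathbf 1^\top+\beta\zeta_t\,e_\theta\,(1,-1).$$

Here the $Z_t\sim f\otimes f$ and the fair signs $\zeta_t$ are all independent. The entries lie in $[-1,1]$, and

$$V_t(x)=\langle Z_t,x\rangle+\beta x_\theta.$$

Take $p_t=e_{3-\theta}$, held constant after the last segment. Its path length is at most $2(K-1)\le P$. Since $Z_t$ is centered and independent of $x_t$ and $\theta$, the expected regret of round $t$ is $\beta\,\mathbb Ex_{t,\theta}$.

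*What X can learn.* Fix a segment. Condition on the seed and on everything before the segment. Then X's submissions are functions of its observations within the segment. Let $\mathbb P_\theta$ be the law of those observations, and let $\mathbb Q=(f\otimes f)^{\otimes L}$.

We have $g_t=Z_t+\beta\zeta_t(y_{t,1}-y_{t,2})e_\theta$. Given $\theta$ and the entire past, its coordinates are independent, with densities $f_b$ and $f$ for some $b\le\beta$. By (7), its Hellinger affinity with $f\otimes f$ is at least $1-c_1\beta^4$.

Affinity is concave. The same bound therefore holds given only $\theta$ and X's past observations. Integrating out the rounds from last to first shows that $\mathbb P_\theta$ and $\mathbb Q$ have affinity

$$\rho\ge(1-c_1\beta^4)^L\ge1-c_1c_0^4.$$

Their total variation distance is at most $\sqrt{1-\rho^2}\le\frac14$. Consequently,

$$\frac12\sum_\theta\mathbb E_{\mathbb P_\theta}x_{t,\theta}\ge\frac12\,\mathbb E_{\mathbb Q}[x_{t,1}+x_{t,2}]-\frac14=\frac14.$$

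The expected regret is at least $KL\beta/4$. Since $3K\ge1+P$, this has the claimed order. Some realization of the games and the comparator attains at least this average.

Finally, Jensen's inequality over $\zeta_t$ gives $\mathbb EW_t(y_t)\ge\mathbb EW_t(\mathbf u_2)$. So Y's expected regret is nonnegative, and the same averaging applies to the sum. $\square$

**THEOREM 10.** *For every pair of deterministic rules for $2\times3$ games, there are two game sequences with the following properties. Each has a constant, fully mixed equilibrium and satisfies Assumption 1 with $H=1$. For every $T$, at least one of them gives*

$$\sum_{t=1}^T\big(V_t(x_t)-v_t\big)\ge T/4.$$

*In particular, on one of them $x_t$ does not converge to $x^*$.*

**PROOF OF THEOREM 10.** Let $\theta\in\{\frac14,\frac34\}$. Given the submissions $x_t$ and $y_t$, choose $b_t\in\mathbb R^3$ orthogonal to both $\mathbf 1$ and $y_t$, with $\|b_t\|_\infty=1$. Set

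$$C_t=(1-\theta,\,-\theta)^\top b_t^\top,$$

choosing the sign of $b_t$ so that $V_t(x_t)=|x_{t,1}-\theta|$. The rules are deterministic, so this recursion defines a sequence that can be fixed in advance.

Every $C_t$ has value zero and the equilibrium $x^*=(\theta,1-\theta)$, $y^*=\mathbf u_3$. The vector $b_t$ has an entry at least $\frac12$ and an entry at most $-\frac12$. Hence $V_t(x)\ge|x_1-\theta|/2$, which gives Assumption 1.

Player X always observes $C_ty_t=0$. Its submissions are therefore the same for both values of $\theta$. The bound follows from $|x_{t,1}-\frac14|+|x_{t,1}-\frac34|\ge\frac12$. One of the two sequences attains it for infinitely many $T$, which rules out convergence there. $\square$

**REMARK 1.** *The exponent $3/4$ is caused by the lack of a side channel. If Y could simply report $V_t(x_t)$ to X, bandit convex optimization would give regret $\tilde O(\sqrt T)$ for $P=0$ [4].*

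**REMARK 2.** *The construction of Theorem 10 also explains two restrictions of our model. It defeats randomized rules if the game may depend on the current submissions. It also defeats every rule of X if Y always submits $\mathbf u_3$, so some cooperation from the opponent is necessary.*

## 5 EXAMPLES

The following examples are exact calculations.

### 5.1 Games with Arbitrary Sign Changes

Let $A$ have a unique equilibrium $(x^*,y^*)$, which is fully mixed. Let $C_t=c_tA$ for any sequence with $\frac12\le|c_t|\le1$.

The game $-A$ also has this equilibrium. Its optimal strategies must make the opponent indifferent, so they are optimal in $A$ and hence unique. Assumption 1 therefore holds for both players with $H=1$. Under Tuning B, $(x_t,y_t)\to(x^*,y^*)$ almost surely. This holds even if the sequence has no pattern and its average is the zero game.

### 5.2 A Periodic Game with Distinct Equilibria

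Section 5.3 of [1] simulates the cycle

$$\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\quad\begin{pmatrix}1&2\\-1&-2\end{pmatrix},\quad\alpha\begin{pmatrix}0&-1\\1&2\end{pmatrix}$$

for $\alpha=1$ and $\alpha=0.01$, and leaves its analysis open. As a function of $x_1$, the sum $F$ has slope $-3\alpha$ below $\frac12$ and slope $6-\alpha$ above it. After halving the payoffs, Corollary 8 gives the limit $(\frac12,\frac12)$ in both cases.

Projected gradient descent against a best responder, with steps $1/t$, has the same limit. To see this, use the potential $\|x_t-x^*\|^2$ in the proof of Theorem 7(ii), which is the classical incremental subgradient argument [16].

### 5.3 Sparse Games

Theorem 2 of [1] passes from summability to a pointwise rate for all decomposable games. That step needs an additional hypothesis.

Let $C_t$ be matching pennies when $t=2^k$ with $k\ge10$, and zero otherwise. This sequence is decomposable. Projected gradient descent with steps $1/t$, started at $e_1$, moves by less than $0.01$ in total. Its exploitability thus exceeds $0.9$ infinitely often, even against a best responder. This is why Theorem 7 states summability and convergence separately.

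### 5.4 Feedback Against Pure Actions

Suppose Y must submit pure actions. Let row $\theta$ of $C_t$ be $(\zeta_t,-\zeta_t)$ and the other row be $(\zeta_t',\zeta_t')$, with independent fair signs.

Whatever Y does, X observes two independent fair signs and learns nothing about $\theta$. Since $V_t(x)=x_\theta+\zeta'_tx_{3-\theta}$, the expected regret against $e_{3-\theta}$, averaged over $\theta$, is $T/2$. Feedback against mixed strategies is therefore necessary for Theorem 2.

## 6 CONCLUSION

For game sequences fixed in advance, removing the best responder raises the optimal regret from $O(\sqrt{T(1+P)})$ to $\tilde\Theta(T^{3/4}(1+P)^{1/4})$. Removing randomization as well makes it linear. Simultaneous learners who cooperate and randomize can thus follow a slowly moving equilibrium, however fast the payoffs change.

The comparator in Theorem 9 is not a sequence of exact equilibria, so the optimal rate in the special case of Corollary 5 remains open. Other open questions are whether the logarithm in (2) can be removed and whether the rate can be attained without knowing $P$.

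## APPENDIX: MISSING PROOFS

**PROOF OF LEMMA 1.** The factor $\zeta_0$ gives $\mathbb E\,\mathrm{dec}(\beta)=0$. Next,

$$\mathrm{dec}(\beta)\,\mathrm{enc}(\alpha)=(2b_r(\beta)-1)\,\zeta_r\prod_{\nu\le r}\zeta_\nu^{b_\nu(\alpha)+b_\nu(\beta)}.$$

Given $r$, this has mean zero unless the two digit strings first differ at position $r$. In that case it equals $\mathrm{sign}(Q(\beta)-Q(\alpha))$. Averaging over $r$ proves the lemma. $\square$

**PROOF OF LEMMA 4.** Under Tuning B, $\pi_t=1$. Under Tuning A, let $N_t$ be the counter and $\mathcal F_t$ the history before round $t$. A pilot reveals a uniformly chosen row, so

$$\epsilon\gamma_t/n\le\mathbb E[N_{t+1}-N_t\mid\mathcal F_t]\le\epsilon\gamma_t.\tag{8}$$

Thus $\mathbb EN_t\le\epsilon L\bar\gamma=\bar\gamma/\epsilon$. Jensen's inequality gives the bound on $\mathbb E\pi_t$.

Each increment of $N$ is at most 2, so

$$\frac{N_{t+1}-N_t}{1+N_t}\le3\ln\frac{1+N_{t+1}}{1+N_t}.$$

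Combining this with the lower bound in (8) and telescoping gives, for every $t$ in the block,

$$\mathbb E\Big[\sum_{\tau\ge t}\pi_\tau\gamma_\tau\,\Big|\,\mathcal F_t\Big]\le B.$$

In particular, $\mathbb ES\le B$. Moreover, $S^2\le2\sum_t\pi_t\gamma_t\sum_{\tau\ge t}\pi_\tau\gamma_\tau$, and $\pi_t$ is $\mathcal F_t$-measurable. Hence $\mathbb ES^2\le2B\,\mathbb ES\le2B^2$. $\square$

**PROOF OF PROPOSITION 6.** Choose $\rho$, then $\vartheta\le\rho$, then $1/J$ sufficiently small in terms of $d,L,T$. Modify the algorithm in three ways.

1. When it prescribes $x$, Player X submits
$$(1-\vartheta)x+\frac\vartheta n\Big(\alpha_1,\dots,\alpha_{n-1},\,n-\sum_{i<n}\alpha_i\Big),$$
with fresh private $\alpha_i$ uniform on $[0,1]$. Player Y does likewise.
2. Before passing an observation to the algorithm, a player rounds each entry to a grid of mesh $\rho$ with a fresh private uniform offset.
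3. Each player computes the realized payoff $U_t$ from its own submission and unrounded observation. It splits the binary digits of the fractional part of $JU_t$ into disjoint infinite strings $\omega_{t,1},\omega_{t,2},\dots$. The seed of block $k$ is the bitwise sum modulo 2 of $\omega_{t,k}$ over all rounds $t$ before that block.

Let $t_0$ be the first round in which two entries of $C_t$ differ by at least $1/T$. Earlier rounds contribute at most 1 to the regret, so we may assume $t_0\le T$. The block containing $t_0$ contributes at most $2L$.

Condition on the past and on the prescribed strategies in round $t_0$. Then $U_{t_0}$ is a nonconstant biaffine function of the two players' noise variables. Such functions range over a compact family. Hence some partial derivative, which is affine in the other player's variables, has a coefficient bounded away from zero in terms of $d,T,\vartheta$.

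This derivative exceeds $J^{-1/2}$ in absolute value, except with a probability that tends to zero uniformly as $J\to\infty$. On that event, given the remaining variables, $JU_{t_0}$ is uniform on an interval of length at least $J^{1/2}$. Its fractional part therefore approaches the uniform law in total variation.

Except with probability $O(d\vartheta/\rho)$, the rounded observations of round $t_0$ are those that would occur without the noise. So, after changing the law of the process by at most $1/T$ in total variation, the strings $\omega_{t_0,k}$ are independent, uniform and independent of the rest of the players' state. This change costs $O(1)$ in regret. The string $\omega_{t_0,k}$ has no influence before block $k$, so every later block has a fresh uniform seed.

Couple each such block with the unmodified algorithm, using the same initial state and seed. While the activation decisions agree, observations differ by $O(\rho)$ and counters differ by $O(L\rho)$. All decisions therefore agree except with probability $O(L^2\rho)$. When they agree, the updates differ by at most $\rho$ times a polynomial in $d$ and $L$.

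Lemma 3 and the bound on submission costs thus hold up to errors that vanish with $\rho$. For small enough $\rho$, the proof of Theorem 2 applies from the first block after $t_0$, with an additional $O(1)$ in regret. $\square$

## REFERENCES

[1] Anonymous. 2026. Last-iterate Convergence of Heterogeneous Learning in Time-Varying Zero-Sum Games. AAMAS 2026 submission 599.

[2] I. Anagnostides, I. Panageas, G. Farina, and T. Sandholm. 2023. On the Convergence of No-Regret Learning Dynamics in Time-Varying Games. In *NeurIPS*.

[3] D. Blackwell, L. Breiman, and A. J. Thomasian. 1960. The Capacities of Certain Channel Classes Under Random Coding. *Annals of Mathematical Statistics* 31.

[4] S. Bubeck, Y. T. Lee, and R. Eldan. 2017. Kernel-Based Methods for Bandit Convex Optimization. In *STOC*.

[5] C. Daskalakis, A. Deckelbaum, and A. Kim. 2011. Near-Optimal No-Regret Algorithms for Zero-Sum Games. In *SODA*.

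[6] B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen. 2023. Multiagent Online Learning in Time-Varying Games. *Mathematics of Operations Research* 48.

[7] Y. Feng, H. Fu, Q. Hu, P. Li, I. Panageas, B. Peng, and X. Wang. 2023. On the Last-iterate Convergence in Time-varying Zero-sum Games: Extra Gradient Succeeds where Optimism Fails. In *NeurIPS*.

[8] Y. Feng, P. Li, I. Panageas, and X. Wang. 2024. Last-iterate Convergence Separation between Extra-gradient and Optimism in Constrained Periodic Games. In *UAI*.

[9] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. The Harder Path: Last Iterate Convergence for Uncoupled Learning in Zero-Sum Games with Bandit Feedback. arXiv:2604.16087.

[10] T. Fiez, R. Sim, S. Skoulakis, G. Piliouras, and L. Ratliff. 2021. Online Learning in Periodic Zero-Sum Games. In *NeurIPS*.

[11] A. Flaxman, A. T. Kalai, and H. B. McMahan. 2005. Online Convex Optimization in the Bandit Setting: Gradient Descent without a Gradient. In *SODA*.

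[12] D. Goktas, J. Zhao, and A. Greenwald. 2022. Robust No-Regret Learning in Min-Max Stackelberg Games. In *AAMAS*.

[13] S. Hart and A. Mas-Colell. 2003. Uncoupled Dynamics Do Not Lead to Nash Equilibrium. *American Economic Review* 93.

[14] S. Hart and Y. Mansour. 2010. How Long to Equilibrium? The Communication Complexity of Uncoupled Equilibrium Procedures. *Games and Economic Behavior* 69.

[15] E. Kushilevitz and N. Nisan. 1997. *Communication Complexity*. Cambridge University Press.

[16] A. Nedić and D. P. Bertsekas. 2001. Incremental Subgradient Methods for Nondifferentiable Optimization. *SIAM Journal on Optimization* 12.

[17] H. Robbins and D. Siegmund. 1971. A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications. In *Optimizing Methods in Statistics*. Academic Press.

[18] M. Zhang, P. Zhao, H. Luo, and Z.-H. Zhou. 2022. No-Regret Learning in Time-Varying Zero-Sum Games. In *ICML*.

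[19] M. Zinkevich. 2003. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In *ICML*.
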